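# Directional Hölder metric subregularity for almost every parameter: a transversality theorem with sharp order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $g(p,x)\in C$, where $x\in\mathbb R^n$ is the unknown, $p\in\mathbb R^q$ is a parameter, $g$ is of class $C^k$ and $C$ is closed and semialgebraic. For almost every $p$, Hölder metric subregularity of order $\gamma\ge (n+1)/k$ in the pair $(p,x)$ implies subregularity in $x$ alone, at the same point and in the same direction, of every order smaller than $(k\gamma-n)/(k-n)$. This bound is optimal in the class considered. Nothing is lost when $\gamma=1$. For $C^\infty$ data every order below $\gamma$ is inherited, while an order $\gamma<1$ itself may be lost at every parameter. We also prove a Morse–Sard theorem for the tangent cones of the solution set at $\gamma$-subregular points. For $n\ge2$ it holds under the optimal assumption $k\ge n-1+\lfloor1/\gamma\rfloor$. Tangent cone formulas for $C^\infty$ systems follow.

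**Mathematics Subject Classification:** 49J53, 58K05, 90C31, 14P10.

**Key words:** Error bound, Directional Hölder metric subregularity, Transversality, Morse–Sard theorem, Calmness, Tangent cone.

## 1 Introduction

Many problems of analysis and optimization depend on a parameter and take the form

$$\text{find } x\in\mathbb R^n \text{ such that } 0\in F(p,x):=g(p,x)-C. \tag{1}$$

Throughout, $n,q\ge1$, $N:=q+n$, the mapping $g$ goes from an open set $U\subseteq\mathbb R^q\times\mathbb R^n$ to $\mathbb R^m$, and $C\subseteq\mathbb R^m$ is nonempty, closed and semialgebraic. Thus (1) includes equations, inequalities, and semidefinite, complementarity and disjunctive constraints. The mapping $g$ is smooth, but it is not assumed to be analytic or definable. We write $z=(p,x)$ and

$$\varphi(z):=d(g(z),C),\quad M:=F^{-1}(0),\quad F_p:=F(p,\cdot),\quad S(p):=F_p^{-1}(0).$$

Norms are Euclidean, and $B(z,r)$, $\bar B(z,r)$ denote open and closed balls.

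The classical tool for such families is the parametric transversality theorem (see [1]). If $C=\{0\}$, if $g$ is sufficiently smooth and if $Dg$ is onto along $M$, then for almost every $p$ the partial derivative $D_xg(p,\cdot)$ is onto along $S(p)$. In other words, regularity of the whole family passes to almost every member. Arguments of this kind underlie the generic theory of constraint qualifications [14].

At abnormal points, surjectivity is replaced by a Hölder error bound (see [10, 11]). Following the Lipschitzian notion of Gfrerer [6], Ngai, Tron and Tinh [13] introduced a directional form of this property. Put

$$V(\bar z,v,\varepsilon):=B(\bar z,\varepsilon)\cap(\bar z+\operatorname{cone}B(v,\varepsilon)).$$

**Definition 1** ([13]) *Let $\gamma\in(0,1]$. The mapping $F$ is $\gamma$-subregular at $\bar z\in M$ in direction $v$ if there are $\tau,\varepsilon>0$ such that*

$$d(z,M)\le\tau\varphi(z)^\gamma\quad\text{for all } z\in V(\bar z,v,\varepsilon). \tag{2}$$

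*When $v=0$, we say that $F$ is $\gamma$-subregular at $\bar z$. The same terms apply to $F_p$ and its solution set $S(p)$.*

This property determines the contingent cone $T(M,z)$. For $L\ge1$, the kernel of the contingent derivative of order $L$ is

$$\operatorname{Ker}CF^L(z):=\{v:\ \exists\, t_j\downarrow0,\ v_j\to v \text{ with } \varphi(z+t_jv_j)=o(t_j^L)\}.$$

By [13, Proposition 34],

$$T(M,z)\subseteq\operatorname{Ker}CF^{1/\gamma}(z),\quad\text{with equality if $F$ is $\gamma$-subregular at $z$.} \tag{3}$$

Hölder subregularity can therefore replace surjectivity in the Lyusternik theorem. We ask whether it can also replace surjectivity in the transversality theorem and in the Morse–Sard theorem.

For semialgebraic data the answer is known. Ioffe [8, 9] proved Sard theorems for multifunctions with tame or stratifiable graphs, and they give the Aubin property of $S$ for almost every $p$; see also [3, 4]. This approach is not available for smooth data, even under an error bound. In Example 8 below, $g$ is $C^\infty$ and (2) holds globally, yet there is no parameter at which $S$ is calm. Thom's theorem on Łojasiewicz ideals ([16], see also [5]) provides a dense set of manifold points in the zero set, but it does not control all the solutions for a given $p$. Moreover, subregularity is unstable under perturbations [7].

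Our main result, Theorem 6, assumes that $g\in C^k$ and $k\gamma\ge n+1$. It states that for almost every $p$, $\gamma$-subregularity of $F$ at $(p,x)$ in direction $(0,u)$ implies $\gamma'$-subregularity of $F_p$ at $x$ in direction $u$ whenever

$$0<\gamma'<\gamma_*:=\frac{k\gamma-n}{k-n}. \tag{4}$$

One exceptional set serves all points, directions and orders. For $\gamma=1$ one may take $\gamma'=1$. For $\gamma<1$ the number $\gamma_*$ cannot be increased, already when $C$ is a union of two half-planes. For $g\in C^\infty$, every $\gamma'<\gamma$ is inherited outside a set of Hausdorff dimension at most $q-1$.

Our second result, Theorem 11, is of Morse–Sard type. If $n\ge2$ and $k\ge n-1+\lfloor1/\gamma\rfloor$, then for almost every $p$ the cone $T(M,(p,x))$ projects onto the parameter space at each $\gamma$-subregular solution. One derivative less is insufficient, even for a single equation.

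The use of Taylor polynomials together with semialgebraic covering estimates is Yomdin's method [19, 20]. To reach (4), we treat the Taylor remainder as an additional unknown. We then apply one estimate twice: first to locate the obstructions near a hypersurface, and then to project them to the parameter space.

Section 2 contains the semialgebraic estimate. Section 3 proves the transversality theorem and its optimality, and Section 4 does the same for the Morse–Sard theorem. Section 5 gives applications to tangent cones.

## 2 Calmness of semialgebraic multifunctions outside thin sets

A *semialgebraic family* is the family of fibres of one semialgebraic set. The letter $K$ denotes constants that may change from line to line. We use the following standard facts (see [2] for the first two and [20, Chapter 5] for the third).

**(F1)** First-order definitions produce semialgebraic families from semialgebraic families. Selections can be chosen semialgebraically in all parameters.

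**(F2)** The boundary of a semialgebraic set has empty interior. A semialgebraic mapping on an open set is $C^1$ on an open semialgebraic subset of full measure. In a semialgebraic family of functions of one variable, the number of intervals of monotonicity is uniformly bounded.

**(F3)** Consider a semialgebraic family of subsets of a fixed ball of $\mathbb R^q$, all with empty interior. There is $K$ such that, for $0<t\le1$, each member is covered by $Kt^{1-q}$ balls of radius $t$.

A set that contains no open ball of radius $t$ lies within distance $t$ of its boundary. Hence, in any uniformly bounded semialgebraic family, the conclusion of (F3) holds for each member that contains no open ball of radius $t$.

**Lemma 2** *Let $(\theta_a)$ be a uniformly bounded semialgebraic family of mappings on $B(0,1)\subseteq\mathbb R^q$. There is $c\in(0,1)$ such that each $\theta_a$ is $c^{-1}$-Lipschitz on some closed ball of radius $c$ contained in $B(0,1)$.*

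*Proof.* By (F2), the components of $\theta_a$ have uniformly bounded variation on all lines parallel to the axes. Fubini's theorem gives $\int\|D\theta_a\|\le K$. So, for some $K'$ independent of $a$, the set where $\theta_a$ is $C^1$ and $\|D\theta_a\|\le K'$ has at least half the measure of the unit ball. These sets form a semialgebraic family. By (F3), a member containing no open ball of radius $t$ has measure at most $Kt$. Each member therefore contains a ball of a fixed radius, and $\theta_a$ is $K'$-Lipschitz on it. □

The next lemma is a quantitative counterpart of the generic continuity theorems in [3, 8].

**Lemma 3** *Let $(A_a)$ be a uniformly bounded semialgebraic family of subsets of $\mathbb R^q\times\mathbb R^l$. There is $K$ such that, for every $a$ and every $\Lambda\ge1$, the following holds for all $p$ outside a union of at most $K\Lambda^{q-1}$ balls of radius $1/\Lambda$:*

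$$(p',y')\in A_a,\ \ |p-p'|\le1/\Lambda\quad\Longrightarrow\quad\exists\, y:\ (p,y)\in A_a,\ \ |y-y'|\le\Lambda|p-p'|. \tag{5}$$

*Proof.* Let $\Sigma$ be the set of those $p$ for which (5) fails. These sets form a uniformly bounded semialgebraic family indexed by $(a,\Lambda)$. For $p\in\Sigma$, select semialgebraically a pair $(p'(p),y'(p))$ that violates (5), and put $\delta(p):=|p'(p)-p|\le1/\Lambda$.

Consider all $(a,\Lambda,p_*,t)$ with $B(p_*,t)\subseteq\Sigma$. The mappings

$$v\mapsto\big(y'(p_*+tv),\ \Lambda\delta(p_*+tv)\big),\qquad v\in B(0,1),$$

form one uniformly bounded semialgebraic family. Let $c$ be its constant from Lemma 2.

Suppose that $\Sigma$ contains an open ball of radius $t=2/(c\Lambda)$. Then there is a ball $\bar B(p_0,2/\Lambda)\subseteq\Sigma$ on which $y'$ is $\Lambda/2$-Lipschitz and $\delta$ is $1/2$-Lipschitz. The point $p_1:=p'(p_0)$ lies in this ball, at distance $\delta(p_0)$ from $p_0$. Hence $\delta(p_1)\ge\delta(p_0)/2$, and

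$$(p_1,y'(p_0))\in A_a,\qquad |y'(p_0)-y'(p_1)|\le\tfrac12\Lambda\delta(p_0)\le\Lambda\delta(p_1).$$

Thus the pair selected at $p_1$ does not violate (5), a contradiction.

If $t\le1$, the conclusion now follows from (F3) after subdividing the balls. If $t>1$, then $\Lambda<2/c$, and it follows from the boundedness of $\Sigma$. □

## 3 Directional Hölder metric subregularity for almost every parameter

### 3.1 Approximate solutions with a prescribed parameter

No error bound is assumed in this subsection.

**Lemma 4** *Let $Q=\bar B(z_0,r)\subseteq U$, $\lambda>0$ and $\Lambda\ge1$. Suppose that $g=P+e$ on $Q$, where $P$ is a polynomial mapping of degree at most $k$, $e(z_0)=0$, and $e$ is $\lambda$-Lipschitz. The following hold with $K$ depending only on $q,n,m,k$ and $C$.*

*(a) For all $p$ outside $K\Lambda^{q-1}$ balls of radius $r/\Lambda$ in $\mathbb R^q$: if $(p',x')\in M\cap Q$ and $|p-p'|\le r/\Lambda$, then there is $x$ with $(p,x)\in Q$ and*

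$$|x-x'|\le\Lambda|p-p'|,\qquad\varphi(p,x)\le3\lambda\Lambda|p-p'|.$$

*(b) For all $z$ outside $K\Lambda^{N-1}$ balls of radius $r/\Lambda$ in $\mathbb R^N$: if $z'\in M\cap Q$ and $|z-z'|\le r/\Lambda$, then $z\in Q$ and $\varphi(z)\le3\lambda\Lambda|z-z'|$.*

*Proof.* The sets

$$A:=\{(v,w,y)\in\mathbb R^q\times\mathbb R^n\times\mathbb R^m:\ |(v,w)|\le1,\ |y|\le1,\ P(z_0+r(v,w))+\lambda ry\in C\}$$

form a semialgebraic family indexed by $(P,z_0,r,\lambda)$. If $z'=(p',x')\in M\cap Q$, then $\big((z'-z_0)/r,\ e(z')/(\lambda r)\big)\in A$. Apply Lemma 3 with $v$ as the first variable, and undo the scaling. For $p$ outside the stated balls we obtain $(p,x)\in Q$ and $b\in\mathbb R^m$ with

$$P(p,x)+b\in C,\qquad|x-x'|\le\Lambda|p-p'|,\qquad|b-e(z')|\le\lambda\Lambda|p-p'|.$$

Consequently,

$$\varphi(p,x)\le|e(p,x)-b|\le\lambda(1+\Lambda)|p-p'|+\lambda\Lambda|p-p'|,$$

which gives (a). The same argument gives (b), with all of $z$ regarded as the parameter and no variable $x$. □

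Let $Z\subseteq U$ be compact, $a>0$ and $\theta\in(0,1)$. For small $\delta>0$, call $z=(p,x)\in Z$ a *$\delta$-obstruction* if

$$d(z,M)\le\delta\quad\text{and}\quad\varphi(p,x')>\delta^{1+a}\ \text{ for all } x'\in\bar B(x,\delta^{1-\theta}). \tag{6}$$

Let $E_\delta$ be the projection to $\mathbb R^q$ of the set of $\delta$-obstructions. Let $E(Z,a,\theta)$ be the set of $p$ that belong to $E_{2^{-j}}$ for infinitely many $j$.

**Proposition 5** *Let $g$ be of class $C^k$ with $k\ge n+1$. If*

$$na<(k-n)\theta\quad\text{and}\quad a+k\theta<k-1, \tag{7}$$

*then $E(Z,a,\theta)$ has Lebesgue measure zero. If $g$ is $C^\infty$, then $E(Z,a,\theta)$ has Hausdorff dimension at most $q-1$ for all $a>0$ and $\theta\in(0,1)$.*

*Proof.* By Taylor's formula, Lemma 4 applies to all small balls of radius $r$ centred in $Z$, with $\lambda=K_0r^{k-1}$. Define $\Lambda$ and $r$ by

$$\Lambda:=\tfrac12\delta^{-\theta},\qquad3K_0r^{k-1}\Lambda=\delta^a.$$

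Then $r$ is a constant multiple of $\delta^\omega$, where $\omega:=(a+\theta)/(k-1)$. The second inequality in (7) says that $\omega<1-\theta$. So for small $\delta$ we have $\Lambda\ge2$ and $\delta\le r/\Lambda\le r/2$.

*Step 1: covering the obstructions.* Fix an integer $J\ge1$ and put

$$\Lambda_1:=\Lambda^{1/(J(k-1)+1)},\qquad r_i:=r\Lambda_1^i\quad(0\le i\le J).$$

Then

$$3K_0r_i^{k-1}\Lambda_1\le\delta^a\quad(0\le i\le J). \tag{8}$$

In particular, all the $r_i$ tend to $0$ with $\delta$. Let $\nu_i$ be the least number of closed balls of radius $r_i/2$, centred at $\delta$-obstructions, that cover all $\delta$-obstructions. Clearly $\nu_J\le Kr_J^{-N}$.

Let $i\ge1$, let $\bar B(z_0,r_i/2)$ be one of these balls, and let $z$ be a $\delta$-obstruction in it. There is $z'\in M\cap\bar B(z_0,r_i)$ with $|z-z'|\le\delta\le r_i/\Lambda_1$. By (6) and (8),

$$\varphi(z)>\delta^{1+a}\ge3K_0r_i^{k-1}\Lambda_1|z-z'|.$$

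Hence $z$ lies in one of the $K\Lambda_1^{N-1}$ exceptional balls of radius $r_{i-1}$ given by Lemma 4(b). Subdividing and recentring these balls costs a constant factor. So $\nu_{i-1}\le K\Lambda_1^{N-1}\nu_i$, and therefore

$$\nu_0\le K_J\,r_J^{-N}\Lambda_1^{J(N-1)}=K_J\,r^{-N}\Lambda_1^{-J}.$$

*Step 2: projecting the obstructions.* Let $\bar B(z_0,r/2)$ be one of the last $\nu_0$ balls, and let $(p,x)$ be a $\delta$-obstruction in it. Choose $(p',x')\in M\cap\bar B(z_0,r)$ within distance $\delta$ of $(p,x)$. If $p$ were outside the exceptional balls of Lemma 4(a), there would be $x''$ with

$$|x''-x|\le(1+\Lambda)\delta\le\delta^{1-\theta},\qquad\varphi(p,x'')\le3K_0r^{k-1}\Lambda\delta=\delta^{1+a}.$$

This contradicts (6). Thus

$$E_\delta\ \text{ is covered by }\ K_J\,r^{-N}\Lambda_1^{-J}\Lambda^{q-1}\ \text{ balls of radius } r/\Lambda. \tag{9}$$

The outer measure of $E_\delta$ is therefore $O(r^{-n}\Lambda_1^{-J}\Lambda^{-1})=O(\delta^{\kappa_J})$, where

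$$\kappa_J=\theta+\frac{J\theta}{J(k-1)+1}-n\omega\ \longrightarrow\ \frac{(k-n)\theta-na}{k-1}>0\quad\text{as } J\to\infty.$$

Fix $J$ with $\kappa_J>0$. The Borel–Cantelli lemma gives the first assertion.

By (9), $E_\delta$ is also covered by $O(\delta^{-N\omega-(q-1)\theta})$ balls of radius $O(\delta^{\omega+\theta})$. Summing over $\delta=2^{-j}$ gives

$$\dim_HE(Z,a,\theta)\le\frac{N\omega+(q-1)\theta}{\omega+\theta}.$$

The set $E(Z,a,\theta)$ does not depend on $k$. If $g$ is $C^\infty$, then (7) holds for all large $k$, and $\omega\to0$ as $k\to\infty$. This proves the second assertion. □

### 3.2 The transversality theorem

**Theorem 6** *(i) Let $g$ be of class $C^k$ with $k\ge n+1$. There is a set $E\subseteq\mathbb R^q$ of Lebesgue measure zero with the following property. Let $p\notin E$, $\bar x\in S(p)$, $u\in\mathbb R^n$ and $(n+1)/k\le\gamma\le1$. Suppose that $F$ is $\gamma$-subregular at $(p,\bar x)$ in direction $(0,u)$, and that*

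$$0<\gamma'<\frac{k\gamma-n}{k-n}\qquad\text{or}\qquad\gamma'=\gamma=1.$$

*Then there are $K,\varepsilon>0$ such that*

$$d(x,S(p))\le K\,d((p,x),M)^{\gamma'/\gamma}\quad\text{for all } x\in V(\bar x,u,\varepsilon). \tag{10}$$

*In particular, $F_p$ is $\gamma'$-subregular at $\bar x$ in direction $u$.*

*(ii) If $g$ is $C^\infty$, there is a set $E$ of Hausdorff dimension at most $q-1$ for which the same implication holds whenever $0<\gamma'<\gamma\le1$.*

When $u=0$, inequality (10) also gives Hölder calmness of the solution mapping:

$$d(x,S(p))\le K|p'-p|^{\gamma'/\gamma}\quad\text{for all } p' \text{ and all } x\in S(p')\cap B(\bar x,\varepsilon).$$

*Proof.* Fix countably many compact sets $Z\subseteq U$ whose interiors cover $U$. Let $E$ be the union of the sets $E(Z,a,\theta)$ over these $Z$ and over rational $a>0$, $\theta\in(0,1)$. In case (i) we use only the pairs that satisfy (7), and we add one more null set in Step 3. By Proposition 5, $E$ has the required size. Put $L:=1/\gamma$ and $\beta:=\gamma'/\gamma$, and assume first that $\beta<1$.

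*Step 1: choice of exponents.* In case (i), set

$$\theta_*:=\frac{n(L-1)}{k-n},\quad\text{so that}\quad\gamma_*=\gamma(1-\theta_*)\ \text{ and }\ \theta_*<1-\beta.$$

Since $L-1\le(k-n-1)/(n+1)$, we have

$$(L-1)(k-n+kn)\le(k-n-1)\Big(k-1+\frac1{n+1}\Big)<(k-n)(k-1).$$

Dividing by $k-n$ gives

$$L-1+k\theta_*<k-1. \tag{11}$$

Hence there is a rational pair $(a,\theta)$ near $(L-1,\theta_*)$ that satisfies (7) and

$$a>L-1,\qquad0<\theta<1-\beta. \tag{12}$$

In case (ii), take any rational pair satisfying (12).

*Step 2: iteration with the parameter fixed.* Choose $Z$ with $(p,\bar x)\in\operatorname{int}Z$. Choose $\tau,\varepsilon_1>0$ such that, for all $x\in W:=V(\bar x,u,\varepsilon_1)$, the point $(p,x)$ lies in $Z$ and satisfies the inequality in (2). We have $p\notin E$ and $\gamma(1+a)>1$. So there is $\delta_0\in(0,1)$ such that, for every $\delta=2^{-j}\le\delta_0$,

$$p\notin E_\delta\quad\text{and}\quad\tau\delta^{\gamma(1+a)}\le\delta/2.$$

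Put $K_1:=2/(1-2^{-\beta})$ and $\Delta(x):=d((p,x),M)$. We claim that

$$\Delta(x)\le\delta_0/2\ \text{ and }\ \bar B(x,K_1\Delta(x)^\beta)\subseteq W\quad\Longrightarrow\quad d(x,S(p))\le K_1\Delta(x)^\beta. \tag{13}$$

We may assume $\Delta(x)>0$. Choose $\delta=2^{-j}$ with $\Delta(x)\le\delta<2\Delta(x)$, and let $x_0:=x$. Suppose that $x_i\in W$ has been constructed with $\Delta(x_i)\le2^{-i}\delta$. The point $(p,x_i)$ is not a $2^{-i}\delta$-obstruction, so there is $x_{i+1}$ with

$$|x_{i+1}-x_i|\le(2^{-i}\delta)^{1-\theta}\le(2^{-i}\delta)^\beta,\qquad\varphi(p,x_{i+1})\le(2^{-i}\delta)^{1+a}.$$

The steps have total length at most $K_1\Delta(x)^\beta$, so $x_{i+1}\in W$. Then (2) gives $\Delta(x_{i+1})\le2^{-i-1}\delta$, and the construction continues. The sequence converges, and its limit lies in $S(p)$ by continuity of $\varphi$. This proves (13).

Note that $\Delta(x)\le|x-\bar x|$. If $u=0$, then $W$ is a ball around $\bar x$, and (13) applies to all $x$ near $\bar x$.

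If $u\ne0$, we may assume $\varepsilon_1<|u|$. Put $c:=\varepsilon_1/(4|u|)$ and $\varepsilon:=\min\{\varepsilon_1,\delta_0\}/2$. For $x\in V(\bar x,u,\varepsilon)$ we have $\bar B(x,c|x-\bar x|)\subseteq W$. If $K_1\Delta(x)^\beta\le c|x-\bar x|$, then (13) applies. Otherwise,

$$d(x,S(p))\le|x-\bar x|\le c^{-1}K_1\Delta(x)^\beta.$$

This proves (10). Combining (10) with (2) gives the $\gamma'$-subregularity of $F_p$.

*Step 3: the case $\gamma'=\gamma=1$.* Fix $Z$ and a rational $\eta>0$. Since $D^kg$ is uniformly continuous near $Z$, Lemma 4 applies to balls of radius $r$ centred in $Z$ with some $0<\lambda(r)=o(r^{k-1})$. Put $\Lambda:=\eta/(3\lambda(r))$, which is at least $2$ for small $r$.

Cover $Z$ by $Kr^{-N}$ balls of radius $r/2$ centred in $Z$, and apply Lemma 4(a) to the doubled balls. The exceptional parameters have total measure at most

$$Kr^{-N}\Lambda^{q-1}(r/\Lambda)^q=3K\eta^{-1}r^{-n}\lambda(r).$$

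This tends to $0$ with $r$, because $k-1\ge n$. So every $p$ outside a null set is non-exceptional for some small $r$. We add these countably many null sets to $E$.

For such $p$ and $r$, whenever $(p,x)\in Z$ and $\Delta(x)\le r/\Lambda$, there is $x'$ with

$$|x'-x|\le2\Lambda\Delta(x),\qquad\varphi(p,x')\le\eta\Delta(x).$$

Take $\eta\le1/(2\tau)$. Then $\Delta(x')\le\Delta(x)/2$ as long as $x'\in W$. Iteration gives (13) with $\beta=1$, $K_1=4\Lambda$ and $\delta_0=r/\Lambda$. The rest of Step 2 is unchanged. □

### 3.3 Optimality of the order

Both examples use the same construction. We take $q=1$; for larger $q$, let $g$ depend on the first parameter only. Let $\gamma\in(0,1)$, $L=1/\gamma$ and

$$C:=\{(y_1,y_2):\ \min(y_1,y_2)\le0\}.$$

Choose $C^\infty$ functions $\zeta_1,\zeta_2:\mathbb R^n\to[0,1]$ with compact support in $(-1,2)^n$, such that $\zeta_1=1$ on $[0,1]^n$ and $\zeta_2=1$ on the support of $\zeta_1$.

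A *block* is specified by a cube $x_0+\rho[-1,2]^n$, a smooth function $w$ on $\mathbb R^n$, a shift $t\in\mathbb R$ and a number $0<\delta\le\rho/2$. With $y:=(x-x_0)/\rho$ and $\sigma:=\sin\pi(p/\rho-t-w(y))$, the block is the pair of functions

$$g^\pm(p,x):=\delta^{L-1}\big(\delta\zeta_1(y)\pm\rho\zeta_2(y)\sigma\big).$$

We let $g=(g^+,g^-)$ be a sum of blocks whose cubes have disjoint interiors. For each large $J$, finitely many of these cubes are placed in $D_J:=[1/J,\ 1/J+1/(2J^2)]^n$. The sets $D_J$ are disjoint and tend to $0$, and $0\in S(p)$ for every $p$.

On a block, $\varphi=\delta^{L-1}[\delta\zeta_1-\rho\zeta_2|\sigma|]_+\le\delta^L$. Where $\varphi>0$, we have $\zeta_2=1$ and $|\sigma|<1/2$. Moving $p$ away from the nearest zero of $\sigma$ increases $\rho|\sigma|$ at rate at least $1$ until $M$ is reached. Therefore

$$d(z,M)\le\delta^{1-L}\varphi(z)\le\varphi(z)^\gamma. \tag{14}$$

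So the error bound (2) holds everywhere, with $\tau=1$.

Now suppose that $\sigma=0$ at $(p,x)$, and that $w$ is $\vartheta$-Lipschitz on $B(y,R)\subseteq[0,1]^n$. For $|x'-x|<\rho R$ we have $\rho|\sigma(p,x')|\le\pi\vartheta|x'-x|$. Hence

$$\varphi(p,x)=\delta^L,\qquad d(x,S(p))\ge\min\{\rho R,\ \delta/(\pi\vartheta)\}. \tag{15}$$

**Example 7** *Let $\gamma\in(0,1)$, $k\gamma\ge n+1$ and $\gamma'>\gamma_*$. There is $g\in C^k$ such that $F$ is $\gamma$-subregular at every point of $M$, while for almost every $p$ the mapping $F_p$ is not $\gamma'$-subregular at $0$.*

We use a finite version of Whitney's staircase [18]. Fix a large integer $\nu$, put $\kappa:=1/(2\nu+1)$, and define $n'<n$ by $\nu^n=\kappa^{-n'}$. Then $n'\to n$ as $\nu\to\infty$.

Choose disjoint closed cubes $Q_i\subseteq(0,1)^n$ of side $\kappa$, for $0\le i<\nu^n$, and let $T_i$ be the homothety of ratio $1/\kappa$ taking $Q_i$ onto $[0,1]^n$. Choose $\chi,w_0\in C_c^\infty((0,1)^n)$ with $\chi=i$ on $Q_i$ and $w_0(y)=y_1$ on $[1/4,3/4]^n$. Define

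$$w_{J+1}:=\chi+\kappa^k\sum_iw_J\circ T_i.$$

Since $\chi$ is constant on each $Q_i$, we have $\|D^kw_{J+1}\|_\infty\le\max\{\|D^k\chi\|_\infty,\|D^kw_J\|_\infty\}$. All the $w_J$ are supported in the unit cube, so they are bounded in $C^k$.

Put $s:=\kappa^J$. On a cube of generation $J$, with digits $i_0,\dots,i_{J-1}$ and homothety $T$ onto the unit cube,

$$w_J=c+s^k\,w_0\circ T,\qquad c=\sum_{l<J}i_l\kappa^{kl}.$$

As $\nu^n\kappa^k\le1/3$, the constants $c$ of distinct cubes differ by at least $\frac23\kappa^{k(J-1)}\ge s^k$. The intervals $c+s^k[1/3,2/3]$ with $i_0=0$ are thus disjoint subsets of $[0,1)$. Their union $I_J$ has measure

$$\mu_J=\tfrac13\nu^{-n}s^{k-n'}.$$

Every number in $I_J$ equals $w_J(y)$ for some $y$ such that $w_J$ is $s^{k-1}$-Lipschitz on $B(y,s/12)\subseteq[0,1]^n$.

Place $m_J:=\lceil1/\mu_J\rceil$ blocks in $D_J$, with

$$w=w_J,\qquad\rho:=\frac1{6J^2\lceil m_J^{1/n}\rceil},\qquad\delta^{L-1}:=\frac{\rho^{k-1}}J.$$

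Since $k>L$, we have $\delta\le\rho/2$ for large $J$. These blocks have $C^k$ norm $O(1/J)$ and disjoint supports, so their sum $g$ is $C^k$.

Choose all shifts $t$ independently and uniformly in $[0,1]$. For fixed $p$, the events $p/\rho-t\in I_J+\mathbb Z$ are independent, and their probabilities have sum $\sum_Jm_J\mu_J=\infty$. By the second Borel–Cantelli lemma and Fubini's theorem, the shifts can be fixed so that, for almost every $p$, infinitely many of these events occur.

For such $p$, (15) gives points $x\in D_J$, for arbitrarily large $J$, with

$$\varphi(p,x)=\delta^L,\qquad d(x,S(p))\ge\min\{\rho s/12,\ \delta s^{1-k}/\pi\}.$$

Set $\theta':=n(L-1)/(k-n')<\theta_*$. From $\rho=s^{(k-n')/n+o(1)}$ we get

$$\delta s^{1-k}=\delta^{1-\theta'+o(1)},\qquad\rho s=\delta^{(L-1+\theta')/(k-1)+o(1)}.$$

By (11), the first quantity is the smaller one for large $J$. Hence

$$d(x,S(p))\ge\varphi(p,x)^{\gamma(1-\theta')+o(1)}.$$

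As $\nu\to\infty$, $\gamma(1-\theta')$ tends to $\gamma_*$. It suffices to take $\nu$ with $\gamma(1-\theta')<\gamma'$.

**Example 8** *Let $\gamma\in(0,1)$. There is $g\in C^\infty$ such that $F$ is $\gamma$-subregular at every point of $M$, while for every $p$ the mapping $F_p$ is not $\gamma$-subregular at $0$ and $S$ is not calm at $(p,0)$.*

Place $3J$ blocks in $D_J$, with

$$\rho=\frac1{18J^3},\qquad\delta^{L-1}=\rho^J,\qquad w(y)=\frac{y_1}J,\qquad t=\frac i{3J}\quad(0\le i<3J).$$

Their derivatives of any fixed order tend uniformly to $0$ as $J\to\infty$, so $g$ is $C^\infty$. For every $p$, one of these blocks has $\sigma=0$ at a point $y\in[1/3,2/3]^n$. By (15), for large $J$ there is $x\in D_J$ with

$$\varphi(p,x)^\gamma=\delta,\qquad d(x,S(p))\ge J\delta/\pi.$$

By the proof of (14), $x\in S(p')$ for some $p'$ with $|p'-p|\le\delta$. Both assertions follow.

These examples establish optimality over all semialgebraic sets $C$. A particular class of sets may allow a better order. We do not decide the endpoint $\gamma'=\gamma_*$ for finite $k$ and $\gamma<1$, nor the range $k\gamma<n+1$.

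## 4 A Morse–Sard theorem under Hölder metric subregularity

We now study the projection of $T(M,z)$ to the parameter space. The first lemma is the Kneser–Glaeser rough composition theorem (see [1]), with the remainder estimate that we need made explicit.

**Lemma 9** *Let $1\le\mu\le k$. Let $h$ be $C^k$, and let $\chi$ be a $C^{k-\mu+1}$ mapping from an open set $O\subseteq\mathbb R^s$ into the domain of $h$. Let $A\subseteq O$ be compact, and suppose that $D^ih=0$ on $\chi(A)$ for $0\le i<\mu$. Then there is a $C^k$ mapping $\tilde h$ on $\mathbb R^s$ such that*

$$h(\chi(y))-\tilde h(y)=o(|y-y_0|^k)\quad\text{uniformly for } y_0\in A.$$

*Proof.* For $y_0\in A$, let $T$ be the Taylor polynomial of $h$ of degree $k$ at $\chi(y_0)$. Let $R$ be the Taylor polynomial of $\chi$ of degree $k-\mu+1$ at $y_0$. Put $t=|y-y_0|$. On the segment from $\chi(y)$ to $R(y)$ we have $DT=O(t^{\mu-1})$. Hence

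$$h(\chi(y))=T(\chi(y))+o(t^k)=T(R(y))+o(t^k)=P_{y_0}(y)+o(t^k),$$

where $P_{y_0}$ is the Taylor polynomial of $T\circ R$ of degree $k$ at $y_0$. All these estimates are uniform on $A$.

If $y_0,y_1\in A$ and $t=|y_0-y_1|$, it follows that $P_{y_0}-P_{y_1}=o(t^k)$ on $B(y_0,t)$. By equivalence of norms on polynomials, $D^i(P_{y_0}-P_{y_1})(y_0)=o(t^{k-i})$ for $i\le k$. Whitney's extension theorem [17] now gives $\tilde h\in C^k$ with Taylor polynomial $P_{y_0}$ at each $y_0\in A$. □

The next lemma adapts the decomposition of Morse [12]. Its point is that the loss of derivatives does not accumulate as the dimension drops.

**Lemma 10** *Let $1\le L\le k$ and $\ell:=\lfloor L\rfloor$, and let $h$ be $C^k$ on an open set $O\subseteq\mathbb R^s$. There are countably many immersions $\psi_i:O_i\to O$ of class $C^{k-\ell+1}$, with $O_i\subseteq\mathbb R^{s_i}$ open and $0\le s_i\le s$, such that every zero of $h$ has the form $\psi_i(y_0)$ with*

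$$h(\psi_i(y))=o(|y-y_0|^L).$$

*Proof.* We use induction on $s$, the case $s=0$ being trivial. At zeros where all derivatives of order at most $\ell$ vanish, the identity mapping works. Indeed, either $L=\ell$, or $L<\ell+1\le k$, and Taylor's formula applies in both cases.

At any other zero, $h$ vanishes to an exact order $\mu\in\{1,\dots,\ell\}$. Some partial derivative of order $\mu-1$ of some component of $h$ then has nonzero gradient there. Its zero set is locally a $C^{k-\mu+1}$ hypersurface that contains all nearby zeros of order $\mu$. Hence the zeros of order $\mu$ are covered by countably many sets $\chi(A)$ as in Lemma 9, where $\chi$ is an immersion of an open subset of $\mathbb R^{s-1}$.

Let $\tilde h$ be given by Lemma 9. It is again $C^k$, and it vanishes on $A$. The induction hypothesis gives immersions $\tilde\psi_i$ for $\tilde h$. The compositions $\chi\circ\tilde\psi_i$, on the open sets where they are defined, are $C^{k-\ell+1}$ immersions. Each point of $A$ has the form $\tilde\psi_i(y_0)$ with

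$$h(\chi(\tilde\psi_i(y)))=\tilde h(\tilde\psi_i(y))+o(|y-y_0|^k)=o(|y-y_0|^L).\qquad\square$$

**Theorem 11** *Let $\gamma\in(0,1]$, and let $g$ be of class $C^k$ with*

$$k\ge\max\{n-1+\lfloor1/\gamma\rfloor,\ 1/\gamma\}. \tag{16}$$

*For almost every $p$ and every $x\in S(p)$, there is a linear mapping $A:\mathbb R^q\to\mathbb R^n$ such that*

$$(v,Av)\in\operatorname{Ker}CF^{1/\gamma}(p,x)\quad\text{for all } v\in\mathbb R^q.$$

*If moreover $F$ is $\gamma$-subregular at $(p,x)$, then $T(M,(p,x))$ contains the graph of $A$, and so projects onto $\mathbb R^q$.*

For $n\ge2$, the first term in (16) is the larger one.

*Proof.* Put $L=1/\gamma$ and $\ell=\lfloor L\rfloor$, and let $\Pi(p,x):=p$. The set $C$ is a finite union of $C^\infty$ submanifolds. It is therefore a countable union of zero sets of $C^\infty$ submersions $H$ defined on open subsets of $\mathbb R^m$; for an open piece, $H$ takes values in $\mathbb R^0$. Apply Lemma 10 to each $H\circ g$.

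If $s_i=N$, then $\Pi\circ\psi_i$ has no critical points. Otherwise, $\Pi\circ\psi_i$ is of class $C^{k-\ell+1}$ and

$$k-\ell+1\ge n\ge\max\{1,\ s_i-q+1\}.$$

By Sard's theorem [15], its critical values form a null set. Let $p$ lie outside all these null sets, and let $x\in S(p)$.

For a suitable $H$ and $i$, we have $(p,x)=\psi_i(y_0)$, the linear mapping $\Pi\circ D\psi_i(y_0)$ is onto, and

$$\varphi(\psi_i(y))\le K|H(g(\psi_i(y)))|=o(|y-y_0|^L).$$

The inequality holds because $H$ is a submersion whose zero set lies in $C$. So the range of $D\psi_i(y_0)$ lies in $\operatorname{Ker}CF^L(p,x)$. This subspace projects onto $\mathbb R^q$, and hence contains the graph of a linear mapping. The last assertion follows from (3). □

**Example 12** *Let $n\ge2$ and $\gamma\in(0,1]$. Theorem 11 fails for $k=n-2+\lfloor1/\gamma\rfloor$, even with $C=\{0\}\subseteq\mathbb R$.*

By Whitney [18], there is $w\in C^{n-1}(\mathbb R^n)$ with a compact set $\Gamma$ of critical points such that $w(\Gamma)$ contains a nondegenerate interval. Put $\chi(p,x):=p_1-w(x)$ and $\ell=\lfloor1/\gamma\rfloor$. Let $A_0$ be the compact set of those $(p,x)\in\chi^{-1}(0)$ with $x\in\Gamma$ and $p_2,\dots,p_q\in[0,1]$.

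Apply Lemma 9 with $h(t)=t^\ell$, $\mu=\ell$, and $A$ a compact neighbourhood of $A_0$ in $\chi^{-1}(0)$. This is possible because $k-\ell+1=n-1$. We obtain $g\in C^k$ such that, near $A_0$,

$$g-\chi^\ell=o\big(d(\cdot,\chi^{-1}(0))^k\big).$$

Now $d(\cdot,\chi^{-1}(0))\le|\chi|$ and $k\ge\ell$. So on a small open neighbourhood $U$ of $A_0$ we have $|g|\ge\frac12|\chi|^\ell$ and $M=\chi^{-1}(0)\cap U$. Thus $F$ is $1/\ell$-subregular, and hence $\gamma$-subregular, at every point of $M$.

At each point of $A_0$, every tangent vector $(v,u)$ to $M$ has $v_1=0$. The corresponding parameters form a set of positive measure.

**Corollary 13** *Let $f:\mathbb R^n\to\mathbb R$ and $g_0:\mathbb R^n\to\mathbb R^m$ be $C^k$, with $k$ as in (16), and let $M_0:=g_0^{-1}(C)$. Consider the points $x\in M_0$ at which $g_0-C$ is $\gamma$-subregular and*

$$Df(x)u\ge0\quad\text{for all } u\in T(M_0,x).$$

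*The values of $f$ at these points form a set of measure zero.*

*Proof.* Apply Theorem 11 to the system $(g_0(x),f(x)-p)\in C\times\{0\}$. Let $x$ be such a point, and suppose that $p=f(x)$ is not exceptional. Then $(-1,u)\in\operatorname{Ker}CF^{1/\gamma}(p,x)$ for some $u$. The last component of the system gives $Df(x)u=-1$. The other components, together with (3), give $u\in T(M_0,x)$. This is a contradiction. □

## 5 Applications: tangent vectors to the solution sets

In this section the data are $C^\infty$. By Example 8, $F_p$ need not inherit the order $\gamma$. We show that for almost every $p$ it nevertheless inherits the tangent cone formula (3) with this same order.

**Lemma 14** *Let $g$ be $C^\infty$, let $F$ be $\gamma$-subregular at $z$, and let $v\in T(M,z)$. Then there is $\alpha>0$ such that $d(z+tv,M)=O(t^{1+\alpha})$ as $t\downarrow0$.*

*Proof.* Fix an integer $k>1/\gamma$, and let $P$ be the Taylor polynomial of $h\mapsto g(z+h)$ of degree $k$. The closed semialgebraic set

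$$Y:=\{h:\ d(P(h),C)\le|h|^k\}$$

contains $M-z$ near $0$. For small $h\in Y$ we have $\varphi(z+h)\le2|h|^k$, and so $d(z+h,M)=O(|h|^{k\gamma})$.

The function $t\mapsto d(tv,Y)/t$ is semialgebraic and has lower limit $0$ at $t=0$. By Puiseux expansion it is $O(t^\alpha)$ for some $\alpha>0$. Decreasing $\alpha$ so that $1+\alpha\le k\gamma$ gives the result. □

**Theorem 15** *Let $g$ be $C^\infty$. For all $p$ outside a set of Hausdorff dimension at most $q-1$, the following holds. If $x\in S(p)$ and $F$ is $\gamma$-subregular at $(p,x)$ for some $\gamma\in(0,1]$, then*

$$T(S(p),x)=\operatorname{Ker}CF_p^{1/\gamma}(x)=\{u:\ (0,u)\in T(M,(p,x))\}. \tag{17}$$

*Proof.* The first set in (17) is contained in the second by definition, and the second is contained in the third by (3).

Let $p$ lie outside the set of Theorem 6(ii), and let $(0,u)\in T(M,(p,x))$. Take $\alpha$ from Lemma 14, and choose $\beta<1$ with $\beta(1+\alpha)>1$. Inequality (10), with direction $0$ and $\gamma'=\beta\gamma$, gives

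$$d(x+tu,S(p))=O(t^{\beta(1+\alpha)})=o(t).$$

Hence $u\in T(S(p),x)$. □

For $C=\{0\}$ and $\gamma=1/2$, the middle set in (17) is computed in [13, Proposition 35], and we obtain

$$T(S(p),x)=\{u\in\operatorname{Ker}D_xg(p,x):\ D_x^2g(p,x)(u,u)\in\operatorname{Im}D_xg(p,x)\}.$$

So for a $1/2$-subregular $C^\infty$ family of equations, the second-order formula of [13, Theorem 36] holds at all solutions of almost every member.

Finally, we obtain an intersection rule. For semialgebraic sets, generic transversality of translates is proved in [4]. Here the sets are only assumed to have smooth descriptions with Hölder error bounds.

**Corollary 16** *For $i=1,2$, let $g_i$ be $C^\infty$ on $\mathbb R^n$ and let $C_i$ be closed and semialgebraic. Suppose that $g_i-C_i$ is $\gamma$-subregular at every point of $M_i:=g_i^{-1}(C_i)$. For all $p\in\mathbb R^n$ outside a set of Hausdorff dimension at most $n-1$, the system*

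$$g_1(x)\in C_1,\qquad g_2(x-p)\in C_2$$

*is $\gamma'$-subregular at each of its solutions $x$, for every $\gamma'\in(0,\gamma)$, and*

$$T(M_1\cap(M_2+p),x)=T(M_1,x)\cap T(M_2,x-p).$$

*Proof.* In the coordinates $(x,x-p)$ the system is a product, with solution set $M_1\times M_2$. It is therefore $\gamma$-subregular in $(p,x)$, and Theorem 6(ii) gives the first assertion.

Let $u\in T(M_1,x)\cap T(M_2,x-p)$. Lemma 14, applied to each factor, gives

$$d(x+tu,M_1)+d(x-p+tu,M_2)=o(t).$$

Thus $(0,u)\in T(M,(p,x))$, and Theorem 15 shows that $u$ is tangent to the intersection. The opposite inclusion always holds. □
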